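\documentclass[10pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{lmodern}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\1}{\mathbf{1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sD}{\mathsf{D}}

\title{The optimal finite-block gain of injective source codes:\\
the Dalai--Leonardi example and a class of dyadic Markov sources}
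\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider binary codes that are injective on the admissible source strings of all lengths. For the four-symbol Markov source of Dalai and Leonardi, Della Fiore showed that a shortlex code has expected length at most $\frac32n-c/\sqrt n$ on blocks of large length $n$, for every $c<\sqrt2/(18\sqrt\pi)$. We determine the best constant over all injective codes. An explicit Pareto-optimal code satisfies
\[
\EE[|C(X_1^n)|]<\frac32\,n-\frac{c_*}{\sqrt n}\quad\text{for every }n\ge2,
\qquad c_*=\frac{\sqrt2}{12\sqrt\pi},
\]
and no injective code achieves a larger constant for all large $n$. More precisely, a further saving $\varepsilon_n\ge0$ is achievable at all large blocklengths if and only if $\sum_n\varepsilon_n<\infty$. We prove the same dichotomy, with explicit constants depending on the entropy and varentropy rates, for every finite irreducible Markov source with dyadic probabilities that satisfies a lattice aperiodicity condition and whose entropy rate is not a power of two. For these sources we also prove that the shortlex code is Pareto-optimal. The converse uses a vanishing discount on the blocklength, and the constructions move short codewords between blocklengths within a class of equally probable strings.
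\end{abstract}

\section{Introduction}
By McMillan's theorem \cite{McMillan56}, a code whose codewords can be concatenated arbitrarily without ambiguity has expected length at least the entropy. Dalai and Leonardi \cite{DalaiLeonardi} observed that this bound can fail when only the strings that the source can emit have to be distinguished. They gave a four-symbol Markov source with block entropy $\frac32n+\frac12$ and a reversible code of expected length $\frac32n$ for every $n$.

Della Fiore \cite{DellaFiore} proposed to compare such codes at all blocklengths at once. Let $\mathcal A$ be the set of nonempty source strings of positive probability, and for an injective map $C:\mathcal A\to\{0,1\}^+$ put
\[
L_n(C):=\EE[|C(X_1^n)|].
\]
The code $C$ is \emph{Pareto-optimal} if there is no injective $\widetilde C$ with $L_n(\widetilde C)\le L_n(C)$ for all $n$ and strict inequality for some $n$. For the Dalai--Leonardi source, he analyzed the shortlex code $C_0$, which lists strings by decreasing probability and breaks ties in favor of shorter strings. He proved that $L_n(C_0)<\frac32n$ for $n\ge2$, and that
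\[
L_n(C_0)\le\frac32n-\frac c{\sqrt n}\qquad\text{for each }c<\frac{\sqrt2}{18\sqrt\pi}\text{ and all large }n.
\]
To our knowledge this is the best earlier bound. No converse is given in \cite{DellaFiore}, so one may ask whether $C_0$ is Pareto-optimal, whether $n^{-1/2}$ is the right order of the gain, and what the best constant is.

The theory of one-to-one codes does not settle these questions. For a single random variable, listing the outcomes by decreasing probability is optimal, and the resulting length is bounded in \cite{Wyner72,AlonOrlitsky94}. For a non-equiprobable memoryless source and a blocklength known to the decoder, the saving over the entropy is $\frac12\log_2n+O(1)$ \cite{SzpankowskiVerdu}. In the present problem all blocklengths compete for the same codewords, so a saving at one of them may have to be paid for at others.

In this paper we answer the three questions. For the Dalai--Leonardi source we construct a Pareto-optimal code $C_1$ with
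\begin{equation}\label{eq:intro-DL}
L_n(C_1)<\frac32n-\frac{\sqrt2}{12\sqrt{\pi n}}\qquad\text{for every }n\ge2,
\end{equation}
and we show that no injective code attains a larger constant for all large $n$ (Theorem~\ref{thm:DL}). This constant is $3/2$ times that of \cite{DellaFiore}. A new code is needed: $C_0$ is Pareto-optimal too, but its constant is exactly $\sqrt2/(18\sqrt\pi)$.

The converse is part of a more general result (Theorem~\ref{thm:general}). Consider a finite irreducible Markov source with dyadic probabilities that satisfies the aperiodicity condition (R1) below. Let $\sigma^2$ be its varentropy rate, and suppose that its entropy rate is $h=2^a(1+\theta)$ with $a\in\ZZ$ and $0<\theta<1$. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. Then, given $\varepsilon_n\ge0$, an injective code with
\begin{equation}\label{eq:intro-general}
L_n(C)\le H(X_1^n)-a-\theta-\frac{\sigma\,\varphi(\Phi^{-1}(\theta))}{2h\sqrt n}-\varepsilon_n
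\qquad\text{for all large }n
\end{equation}
exists if and only if $\sum_n\varepsilon_n<\infty$. The factor $\varphi(\Phi^{-1}(\theta))$ is a truncated Gaussian mean, which also appears in the different problem of variable-length compression with errors \cite{KPV}.

We first collect local limit and renewal estimates for the source, and use them to compute the cumulative gain of the shortlex code. The key lemma then shows that no code beats the shortlex code in discounted total length as the discount vanishes; this way of comparing infinite sequences is borrowed from dynamic programming \cite{Blackwell62}. Next we show how to redistribute the gain among blocklengths, which proves the statement about \eqref{eq:intro-general}. An exact computation for the four-symbol source finally gives \eqref{eq:intro-DL}.

\section{The Markov source}
Let $(X_i)_{i\ge1}$ be an irreducible Markov chain on a finite alphabet $\mathcal X$, with initial law $\nu$ and transition matrix $P$. We assume that it is \emph{dyadic}: every nonzero entry of $\nu$ and $P$ is an integer power of $2$. The \emph{cost} of an allowed transition and of a string $u\in\mathcal A$ of length $n$ are the nonnegative integers
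\[
\kappa(x,y):=-\log_2P(x,y),\qquad K(u):=-\log_2\PP(X_1^n=u).
\]
Put $K_n:=K(X_1^n)$, so that $\EE[K_n]=H(X_1^n)$. The entropy and varentropy rates are $h:=\lim\EE[K_n]/n$ and $\sigma^2:=\lim\operatorname{Var}(K_n)/n$.

\begin{definition}[Regular source]\label{def:regular}
The source is \emph{regular} if
\begin{enumerate}[label=(R\arabic*),leftmargin=3.5em]
\item the pairs (number of transitions, total cost) of the closed walks in the transition graph generate the group $\ZZ^2$;
\item $h$ is not an integer power of $2$.
\end{enumerate}
\end{definition}

All sources in this paper are regular. A closed walk of cost zero would force the chain to be a deterministic cycle, which (R1) excludes. Hence any $|\mathcal X|$ consecutive transitions cost at least $1$. It follows that $h>0$ and that, for some constant $B\ge1$,
\begin{equation}\label{eq:range}
|u|/B-1\le K(u)\le B|u|\qquad(u\in\mathcal A).
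\end{equation}
We define $a\in\ZZ$, $\theta\in(0,1)$, $\zeta$ and $c_*$ by
\begin{equation}\label{eq:constants}
h=2^a(1+\theta),\qquad \zeta:=\Phi^{-1}(\theta),\qquad c_*:=\frac{\sigma\varphi(\zeta)}{2h}.
\end{equation}

The Dalai--Leonardi source \cite[Sec.~II]{DalaiLeonardi} has $\mathcal X=\{\sA,\sB,\sC,\sD\}$, uniform $\nu$, and transitions
\[
\sA\to\{\sA,\sC\},\qquad \sB\to\{\sB,\sD\},\qquad \sC,\sD\to\mathcal X,
\]
each uniform on the indicated set. A transition costs $1$ if it leaves $\{\sA,\sB\}$ and $2$ if it leaves $\{\sC,\sD\}$. Given the past, each symbol lies in $\{\sC,\sD\}$ with probability $1/2$. Thus $(K_n)$ is a random walk with $K_1=2$ and independent steps uniform on $\{1,2\}$. The loops at $\sA$ and $\sC$ give the pairs $(1,1)$ and $(1,2)$, so the source is regular, with
\begin{equation}\label{eq:DLconstants}
H(X_1^n)=\tfrac32n+\tfrac12,\quad h=\tfrac32,\quad\sigma=\tfrac12,\quad a=0,\quad\theta=\tfrac12,\quad c_*=\frac{\sqrt2}{12\sqrt\pi}.
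\end{equation}

We return to a general regular source. The \emph{mass} of a set of strings is the sum of $2^{-K(u)}$ over the set. \emph{Class $k$} consists of the strings of cost $k$, and \emph{slice $(n,k)$} of those among them that have length $n$. The corresponding masses are
\[
p(n,k):=\PP(K_n=k),\qquad F_k(n):=\sum_{\ell=1}^np(\ell,k),\qquad f_k:=\sum_{\ell\ge1}p(\ell,k).
\]
Unless stated otherwise, implied constants depend only on the source. The letter $\rho$ denotes a constant in $(1/2,1)$ that may increase from line to line.

The next estimates are of a standard type. We derive them in the form we need by Nagaev's spectral method \cite{Nagaev57}.

\begin{lemma}[Local and renewal estimates]\label{lem:local}
We have $\sigma>0$. With $\xi=\xi(n,k):=(nh-k)/(\sigma\sqrt n)$,
\begin{align}
p(n,k)&=\frac{\varphi(\xi)}{\sigma\sqrt n}+O\bigl(n^{-1}e^{-|\xi|}\bigr)&&(n\ge1,\ k\in\ZZ),\label{eq:llt}\\
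f_k&=1/h+O(\rho^k)&&(k\ge0).\label{eq:renewal}
\end{align}
\end{lemma}

\begin{proof}
For complex $s$, let $P_s$ and $\nu_s$ have entries $P(x,y)e^{s\kappa(x,y)}$ and $\nu(x)e^{sK(x)}$, with zero entries remaining zero. Then $\EE[e^{sK_n}]=\nu_sP_s^{n-1}\1$.

We use Wielandt's theorem \cite[Thm.~8.4.5]{HornJohnson}: if $|Q|\le P$ entrywise, then $Q$ has spectral radius at most $1$, and it can have an eigenvalue $e^{i\alpha}$ only if $Q=e^{i\alpha}UPU^{-1}$ with $U$ diagonal and unitary. For $Q=P_{it}$ the last identity gives $tk-\alpha n\in2\pi\ZZ$ for every closed walk with $n$ transitions and cost $k$. By (R1), $t$ and $\alpha$ then lie in $2\pi\ZZ$. Hence $P$ is aperiodic, and $P_{it}$ has spectral radius less than $1$ for $0<|t|\le\pi$.

Perturbing the simple dominant eigenvalue of $P$ gives, uniformly for $s$ near $0$,
\begin{equation}\label{eq:perturb}
\EE[e^{sK_n}]=\gamma(s)e^{n\Lambda(s)}+O(\rho^n),
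\end{equation}
with $\gamma,\Lambda$ analytic, $\gamma(0)=1$ and $\Lambda(0)=0$. Differentiation at $0$ shows that $\Lambda(s)=hs+\frac12\sigma^2s^2+O(|s|^3)$.

By solving the Poisson equation, choose $\chi:\mathcal X\to\mathbb R$ so that the variables $\kappa(X_i,X_{i+1})-h+\chi(X_{i+1})-\chi(X_i)$ are martingale differences. Their stationary variance is $\sigma^2$. If it were zero, every closed walk with $n$ transitions would cost $hn$, contrary to (R1). So $\sigma>0$.

By \eqref{eq:range} it suffices to prove \eqref{eq:llt} for large $n$. Put $s=-\operatorname{sgn}(\xi)/(\sigma\sqrt n)+it$, so that $|e^{s(nh-k)}|=e^{-|\xi|}$. Fourier inversion gives
\[
p(n,k)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{s(nh-k)}\,\EE[e^{s(K_n-nh)}]\,dt,
\qquad
\frac{\varphi(\xi)}{\sigma\sqrt n}=\frac1{2\pi}\int_{\mathbb R}e^{s(nh-k)}e^{n\sigma^2s^2/2}\,dt.
\]
Fix a small $t_0>0$. For $|t|\le t_0$, \eqref{eq:perturb} yields
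\[
\bigl|\EE[e^{s(K_n-nh)}]-e^{n\sigma^2s^2/2}\bigr|
=O\bigl((|s|+n|s|^3)e^{-n\sigma^2t^2/4}+\rho^ne^{h\sqrt n/\sigma}\bigr),
\]
and the right-hand side has integral $O(1/n)$. For $t_0\le|t|\le\pi$ and large $n$, the bound on the spectral radius and compactness give $\EE[e^{s(K_n-nh)}]=O(\rho^ne^{h\sqrt n/\sigma})$. The integral of $|e^{n\sigma^2s^2/2}|$ over $|t|\ge t_0$ is also exponentially small. This proves \eqref{eq:llt}.

Finally, the entries of $P_s$ and $\nu_s$ are monomials in $z=e^s$, and $\sum_kf_kz^k=\nu_s(I-P_s)^{-1}\1$ is a rational function of $z$. By Wielandt's theorem it has no pole in $|z|\le1$ other than $z=1$. By \eqref{eq:perturb} it equals $1/(h(1-z))+O(1)$ near that point. This proves \eqref{eq:renewal}.
\end{proof}

Summing \eqref{eq:llt} over the costs above $k$ when $k\ge nh$, and over the costs at most $k$ otherwise, we obtain
\begin{equation}\label{eq:tail}
\PP(K_n>k)=\Phi(\xi)+O\bigl(n^{-1/2}e^{-|\xi|}\bigr).
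\end{equation}
We can now describe how the lengths are distributed within a class.

\begin{lemma}[Lengths within a class]\label{lem:F}
For $n\ge1$ and $k\ge0$ we have $hF_k(n)=\Phi(\xi(n,k))+\delta(n,k)$, where
\[
\delta(n,k)=O(n^{-1/2}+\rho^k),\qquad\sum_{k\ge0}|\delta(n,k)|=O(1).
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:renewal} to the chain started at a fixed symbol. The expected number of $\ell\ge1$ for which its first $\ell$ transitions cost exactly $j$ is $h^{-1}\1\{j\ge0\}+O(\rho^{|j|})$, for every $j\in\ZZ$. The Markov property at time $n$ therefore gives
\[
f_k-F_k(n)=h^{-1}\PP(K_n\le k)+O\bigl(\EE[\rho^{|k-K_n|}]\bigr).
\]
Using \eqref{eq:renewal} once more,
\[
hF_k(n)=\PP(K_n>k)+O\bigl(\rho^k+\EE[\rho^{|k-K_n|}]\bigr).
\]
The last expectation is $O(n^{-1/2})$ by \eqref{eq:llt}, and its sum over $k$ is $O(1)$. The error term in \eqref{eq:tail} has the same two properties.
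\end{proof}

\section{The shortlex code on admissible strings}
Our reference code is the one introduced in \cite{DellaFiore} for the four-symbol source.

\begin{definition}[Shortlex code and gain]
Order $\mathcal A$ by cost, strings of equal cost by length, and the strings of a slice lexicographically. Order $\{0,1\}^+$ by length and then lexicographically. The \emph{shortlex code} $C_0$ is the order-preserving bijection $\mathcal A\to\{0,1\}^+$. The \emph{gain} of an injective code $C$ at blocklength $n$ is
\[
g_n(C):=H(X_1^n)-a-\theta-L_n(C),
\]
and we write $g_n:=g_n(C_0)$.
\end{definition}

For the Dalai--Leonardi source, $g_n(C)=\frac32n-L_n(C)$. The following is an asymptotic counterpart, for regular sources, of \cite[Prop.~1]{DellaFiore}.

\begin{proposition}[Short and long strings]\label{prop:two}
There is $k_0$ such that, for $k\ge k_0$, the code $C_0$ gives each string of class $k$ a codeword of length $k-a-1$ or $k-a$. Call the string \emph{short} in the first case and \emph{long} in the second. Both cases occur, and the short strings form an initial segment of the class, of mass
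\[
w_k=\theta/h+O(\rho^k).
\]
\end{proposition}

\begin{proof}
By \eqref{eq:renewal}, the number of strings of cost less than $k$ is
\[
T_k:=\sum_{j<k}2^jf_j=2^k\bigl(1/h+O(\rho^k)\bigr).
\]
Since $2^{k-a}=2^k(1+\theta)/h$ and $0<\theta<1$, for large $k$ we have
\[
2^{k-a-1}-2<T_k<2^{k-a}-2<T_{k+1}<2^{k-a+1}-2.
\]
There are $2^\ell-2$ nonempty binary strings of length less than $\ell$. The claims follow, with $w_k=2^{-k}(2^{k-a}-2-T_k)$.
\end{proof}

The words short and long always refer to $C_0$. The boundary between the two kinds of strings stays close to the curve
\[
\tau(n):=nh-\sigma\zeta\sqrt n,
\]
which is increasing for large $n$.

\begin{lemma}[Position of the boundary]\label{lem:cut}
There is $R>0$ such that the following holds for all large $n$ and every $u\in\mathcal A$ of length $n$ and cost $k$. If $k\ge\tau(n)+R$, then $u$ is short. If $k\le\tau(n)-R$, then $u$ is long. If $u$ is the last short string of its class, then $|k-\tau(n)|<R$.
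\end{lemma}

\begin{proof}
By \eqref{eq:range}, $k\ge k_0$ and $\rho^k=O(n^{-1/2})$. Also $p(n,k)=O(n^{-1/2})$. Lemma~\ref{lem:F} and Proposition~\ref{prop:two} thus show that both $h(F_k(n)-w_k)$ and $h(F_k(n-1)-w_k)$ equal
\[
\Phi\Bigl(\zeta+\frac{\tau(n)-k}{\sigma\sqrt n}\Bigr)-\Phi(\zeta)+O(n^{-1/2}).
\]
Choose $R$ so that $R\varphi(\zeta)/\sigma$ exceeds twice the implied constant. For large $n$, the inequality $k\ge\tau(n)+R$ then gives $F_k(n)<w_k$, and $k\le\tau(n)-R$ gives $F_k(n-1)>w_k$. This proves the first two claims. The third follows because the length $n$ of the last short string satisfies $F_k(n-1)<w_k\le F_k(n)$.
\end{proof}

The sequence $\sqrt n\,g_n$ need not converge, but the partial sums of $g_n$ can be found up to a bounded error.

\begin{proposition}[Cumulative gain]\label{prop:cumulative}
We have $g_n=O(n^{-1/2})$ and
\[
\sum_{n=1}^Ng_n=2c_*\sqrt N+O(1).
\]
In particular, the sequence $g_n-c_*/\sqrt n$ has bounded partial sums.
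\end{proposition}

\begin{proof}
For large $n$ we have $g_n=\PP(X_1^n\text{ is short})-\theta$. By Lemma~\ref{lem:cut} and \eqref{eq:tail}, this probability is $\Phi(\zeta)+O(n^{-1/2})$, which proves the first claim.

The short strings of cost $k\ge k_0$ and length at most $N$ have mass $\min\{F_k(N),w_k\}$. Only finitely many strings have cost below $k_0$. Hence
\[
\sum_{n=1}^Ng_n=\sum_{k\ge k_0}\bigl(\min\{F_k(N),w_k\}-\theta F_k(N)\bigr)+O(1).
\]
Put $\psi(x):=\min\{\Phi(x),\theta\}-\theta\Phi(x)$. The errors in Lemma~\ref{lem:F} and Proposition~\ref{prop:two} have bounded sums over $k$, so the right-hand side is
\[
\frac1h\sum_{k\ge k_0}\psi(\xi(N,k))+O(1).
\]
Since $0\le\psi(x)\le1-\Phi(x)=O(e^{-x})$, extending the sum to all $k\in\ZZ$ changes it by $O(1)$. The function $\psi$ is bounded, increases up to $\zeta$ and decreases afterwards. Its sum over a grid of mesh $1/(\sigma\sqrt N)$ is therefore $\sigma\sqrt N\int\psi+O(1)$. Finally,
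\begin{align*}
\int_{\mathbb R}\psi
&=(1-\theta)\int_{-\infty}^{\zeta}\Phi+\theta\int_\zeta^\infty(1-\Phi)\\
&=(1-\theta)\bigl(\varphi(\zeta)+\theta\zeta\bigr)+\theta\bigl(\varphi(\zeta)-(1-\theta)\zeta\bigr)=\varphi(\zeta),
\end{align*}
and $\sigma\varphi(\zeta)/h=2c_*$.
\end{proof}

\section{A discounted converse bound}
We now compare $C_0$ with an arbitrary injective code, giving blocklength $n$ the weight $2^{-\lambda n}$. The best code for these weights orders strings by $K(u)+\lambda|u|$. For small $\lambda$, this order conflicts with that of $C_0$ only on pairs of strings whose lengths are far apart. We show that the total effect of these conflicts tends to zero.

\begin{lemma}[Key lemma]\label{lem:key}
For every injective code $C$,
\[
\limsup_{z\uparrow1}\ \sum_{n\ge1}z^n\bigl(L_n(C_0)-L_n(C)\bigr)\le0.
\]
The series is well defined in $[-\infty,\infty)$, since $L_n(C_0)=O(n)$.
\end{lemma}

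\begin{proof}
Write $z=2^{-\lambda}$ with $\lambda>0$, and put $\mu(u):=2^{-K(u)-\lambda|u|}$. This is a finite measure on $\mathcal A$. For $j\ge1$ let
\[
E_j:=\{u:|C(u)|\le j\},\qquad E_j^0:=\{u:|C_0(u)|\le j\}.
\]
Since $\sum_nz^nL_n(C)=\mu(\mathcal A)+\sum_{j\ge1}\mu(\mathcal A\setminus E_j)$, and likewise for $C_0$,
\begin{equation}\label{eq:layers}
\sum_{n\ge1}z^n\bigl(L_n(C_0)-L_n(C)\bigr)=\sum_{j\ge1}\bigl(\mu(E_j)-\mu(E_j^0)\bigr).
\end{equation}

Fix $j$. Let $v$ be the last element of $E_j^0$, of length $m$ and cost $k$. Call a string $u$ \emph{misplaced} if either $u\notin E_j^0$ and $\mu(u)>\mu(v)$, or $u\in E_j^0$ and $\mu(u)<\mu(v)$. Injectivity gives $|E_j|\le2^{j+1}-2=|E_j^0|$, and hence $|E_j\setminus E_j^0|\le|E_j^0\setminus E_j|$. Therefore
\begin{align*}
\mu(E_j)-\mu(E_j^0)
&\le\sum_{u\in E_j\setminus E_j^0}\bigl(\mu(u)-\mu(v)\bigr)+\sum_{u\in E_j^0\setminus E_j}\bigl(\mu(v)-\mu(u)\bigr)\\
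&\le\eta_j(\lambda):=\sum_{u\text{ misplaced}}\max\{\mu(u),\mu(v)\}.
\end{align*}
By \eqref{eq:layers} it suffices to prove that $\sum_j\eta_j(\lambda)\to0$ as $\lambda\downarrow0$.

\smallskip
\noindent\emph{(i) Each term vanishes for small $\lambda$.}
Let $u$ be misplaced, of length $n$ and cost $k+d$. Then $\mu(u)/\mu(v)=2^{-d-\lambda(n-m)}$. Each class is ordered by length, so $d=0$ is impossible. The two types of misplaced strings thus satisfy, respectively,
\begin{equation}\label{eq:misplaced}
d\ge1\ \text{ and }\ m-n>1/\lambda,\qquad\text{or}\qquad d\le-1\ \text{ and }\ n-m>1/\lambda.
\end{equation}
In both cases \eqref{eq:range}, applied to $u$ and $v$, gives
\begin{equation}\label{eq:mn}
k/B\le\min\{m,n\}\le\max\{m,n\}\le B(k+1).
\end{equation}
Consequently $\eta_j(\lambda)=0$ as soon as $1/\lambda\ge B(k+1)$.

\smallskip
\noindent\emph{(ii) The terms with large $j$ have a summable bound independent of $\lambda$.}
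For large $j$, Proposition~\ref{prop:two} shows that $k=j+a+1$ and that $v$ is the last short string of class $k$. By Lemma~\ref{lem:cut}, $k-mh=O(\sqrt k)$. By \eqref{eq:misplaced}, $d$ and $m-n$ have the same sign, so
\[
|k+d-nh|=|d+(m-n)h+(k-mh)|\ge h/\lambda-O(\sqrt k).
\]
With \eqref{eq:llt} and \eqref{eq:mn} this gives $p(n,k+d)=O(e^{-b/(\lambda\sqrt k)})$ for a constant $b>0$. In both cases of \eqref{eq:misplaced} we also have
\[
\max\{\mu(u),\mu(v)\}\le2^{-\lambda\min\{m,n\}}2^{-K(u)}\le2^{-\lambda k/B}2^{-K(u)}.
\]
By \eqref{eq:range} and \eqref{eq:mn}, the misplaced strings lie in $O(k^2)$ slices. After decreasing $b$ if necessary, we obtain
\[
\eta_j(\lambda)=O\Bigl(k^2\exp\Bigl(-b\lambda k-\frac b{\lambda\sqrt k}\Bigr)\Bigr)=O\bigl(k^2e^{-2bk^{1/4}}\bigr),
\]
where the last step is the arithmetic--geometric mean inequality. This bound is summable in $j$. Dominated convergence and (i) finish the proof.
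\end{proof}

A first consequence concerns Pareto optimality.

\begin{corollary}[Pareto optimality]\label{cor:pareto}
The code $C_0$ is Pareto-optimal. So is every injective code $C'$ for which the series $\sum_n(L_n(C')-L_n(C_0))$ converges to $0$.
\end{corollary}

\begin{proof}
By Abel's theorem and Lemma~\ref{lem:key}, every injective $C$ satisfies
\[
\limsup_{z\uparrow1}\sum_nz^n\bigl(L_n(C')-L_n(C)\bigr)\le0.
\]
If all the coefficients of this series are nonnegative, they must all vanish. The first claim is the case $C'=C_0$.
\end{proof}

\section{Redistributing the one-bit saving}
If a short and a long string of class $k$ exchange codewords, the code remains injective, and an amount $2^{-k}$ of gain passes from the length of the first string to that of the second. There are enough such exchanges to remove the oscillations of $(g_n)$.

\begin{lemma}[Redistribution]\label{lem:move}
Let $(e_n)$ be a real sequence with bounded partial sums such that $e_n\to0$ and $e_n\ge-A/\sqrt n$ for some $A>0$. Then there is an injective code $C$ with
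\[
g_n(C)=g_n+e_n+O\bigl(n2^{-n/B}\bigr).
\]
Here the implied constants may depend on $(e_n)$.
\end{lemma}

\begin{proof}
Divide the blocklengths into the intervals $I_i:=\{i^2,\dots,(i+1)^2-1\}$, of size $2i+1$. Put
\[
Y_i:=\sum_{n<(i+1)^2}e_n\quad(i\ge0),\qquad M:=2A+\sup_i|Y_i|,
\]
and for $n\in I_i$ define
\begin{equation}\label{eq:rn}
r_n:=e_n+\frac{2M-Y_i+Y_{i-1}}{|I_i|}.
\end{equation}
The fraction is at least $4A/(3i)\ge A/\sqrt n$. Thus $r_n\ge0$, $r_n\to0$, and $\sum_{n\in I_i}r_n=2M$.

We modify $C_0$ in stages indexed by the sufficiently large integers $i$. At stage $i$, each length $n\in I_{i+1}$ is to receive the gain $r_n$, and each length $\ell\in I_{i-2}\cup I_{i-1}$ is to give up
\[
b_i(\ell):=\begin{cases}(M+Y_{i-2})/|I_{i-1}|,&\ell\in I_{i-1},\\[2pt](M-Y_{i-2})/|I_{i-2}|,&\ell\in I_{i-2}.\end{cases}
\]
These numbers are nonnegative, are $O(1/i)$, and add up to $2M$. Stage $i$ uses the classes in
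\[
\mathcal K_i:=\{k\in\ZZ:\ \tau(i^2)+R\le k\le\tau((i+1)^2)-R\}.
\]
For large $i$ the sets $\mathcal K_i$ are pairwise disjoint, and $|\mathcal K_i|=2hi+O(1)$.

Let $k\in\mathcal K_i$, $\ell\in I_{i-2}\cup I_{i-1}$ and $n\in I_{i+1}$. By Lemma~\ref{lem:cut}, all strings of slice $(\ell,k)$ are short and all strings of slice $(n,k)$ are long. For each such triple, exchange the codewords of
\[
\Bigl\lfloor 2^k\,\frac{b_i(\ell)\,r_n}{2M|\mathcal K_i|}\Bigr\rfloor
\]
strings of the first slice with those of equally many strings of the second.

We check that all the strings involved can be chosen distinct. The total mass required from slice $(\ell,k)$ is at most $b_i(\ell)/|\mathcal K_i|$, and that required from slice $(n,k)$ is at most $r_n/|\mathcal K_i|$. Both are $o(1/i)$, uniformly. On the other hand, $\xi(\ell,k)$ and $\xi(n,k)$ are bounded independently of $i$. By \eqref{eq:llt}, both slices therefore have mass at least $\beta/i$ for large $i$, with $\beta>0$ constant. So the choice is possible at every large stage. Different stages use different classes, and the result is an injective code $C$.

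Let $n\in I_i$ with $i$ large. Apart from rounding, length $n$ receives $r_n$ at stage $i-1$, and at stages $i+1$ and $i+2$ it gives up
\[
b_{i+1}(n)+b_{i+2}(n)=\frac{2M+Y_{i-1}-Y_i}{|I_i|}.
\]
By \eqref{eq:rn} the net change is $e_n$. Length $n$ occurs in $O(i^2)=O(n)$ triples. By \eqref{eq:range}, each has a rounding error of at most $2^{-k}\le2^{1-n/B}$.
\end{proof}

Combining this construction with the key lemma gives the general result.

\begin{theorem}[Optimal gain for regular sources]\label{thm:general}
Consider a finite irreducible dyadic Markov source satisfying \textup{(R1)} and \textup{(R2)}, with $a,\theta,c_*$ as in \eqref{eq:constants}, and let $\varepsilon_n\ge0$. There is an injective code $C$ such that
\[
\EE[|C(X_1^n)|]\le H(X_1^n)-a-\theta-\frac{c_*}{\sqrt n}-\varepsilon_n\qquad\text{for all sufficiently large }n
\]
if and only if $\sum_n\varepsilon_n<\infty$. In particular,
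\[
\max_{C\text{ injective}}\ \liminf_{n\to\infty}\ \sqrt n\,g_n(C)=c_*.
\]
\end{theorem}

\begin{proof}
Suppose that $\sum_n\varepsilon_n<\infty$. By Proposition~\ref{prop:cumulative}, the sequence
\[
e_n:=\frac{c_*}{\sqrt n}-g_n+\varepsilon_n+\frac1{n^2}
\]
satisfies the hypotheses of Lemma~\ref{lem:move}. The resulting code has $g_n(C)\ge c_*/\sqrt n+\varepsilon_n$ for large $n$, because $n^{-2}$ eventually exceeds the error term.

Conversely, suppose that $g_n(C)\ge c_*/\sqrt n+\varepsilon_n$ for large $n$. Then, for $0<z<1$,
\[
\sum_nz^n\varepsilon_n\le\sum_nz^n\bigl(L_n(C_0)-L_n(C)\bigr)+\sum_nz^n\Bigl(g_n-\frac{c_*}{\sqrt n}\Bigr)+M_0,
\]
where the constant $M_0$ accounts for the finitely many exceptional $n$. The first series on the right is bounded above as $z\uparrow1$, by Lemma~\ref{lem:key}. The second is bounded, by Proposition~\ref{prop:cumulative} and summation by parts. Monotone convergence gives $\sum_n\varepsilon_n<\infty$.

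For the last assertion, take first $\varepsilon_n=0$, and then $\varepsilon_n=(c-c_*)/\sqrt n$ with $c>c_*$.
\end{proof}

\section{The Dalai--Leonardi source at every blocklength}
For the four-symbol source the constant $c_*$ can be attained from $n=2$ onwards. We first need the exact gains of $C_0$.

The walk $(K_n)$ starts at $2$ and has steps $1$ and $2$. It therefore first reaches $[k,\infty)$ either by hitting $k$ or by jumping from $k-1$ to $k+1$. This gives
\begin{equation}\label{eq:cross}
F_k(n)+\tfrac12F_{k-1}(n-1)=\PP(K_n\ge k)\qquad(k\ge2,\ n\ge1).
\end{equation}
Letting $n\to\infty$ yields $f_k+\frac12f_{k-1}=1$, with $f_1=0$. The class sizes $S_k=2^kf_k$ thus satisfy $S_k+S_{k-1}=2^k$, and summation gives $T_k+S_k/2=2^k-2$. This is the gap identity of \cite[Lemma~3]{DellaFiore}. It says that the codewords of length $k-1$ run out exactly in the middle of class $k$. Hence Proposition~\ref{prop:two} holds with $k_0=2$ and $w_k=f_k/2$, and
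\[
g_n=\PP(X_1^n\text{ is short})-\tfrac12\qquad(n\ge1).
\]

Define
\begin{equation}\label{eq:dt}
q_t:=\binom{2t}{t}4^{-t},\qquad d_1:=\frac18,\qquad d_{t+1}:=\frac{q_t-d_t}{8}.
\end{equation}
Since $q_1=1/2$ and $q_{t+1}\ge q_t/2$, induction gives
\begin{equation}\label{eq:dq}
0<d_t\le q_t/4.
\end{equation}
The numbers $D_t:=8^td_t$ are integers, because $D_1=1$ and $D_{t+1}=2^t\binom{2t}t-D_t$. They are the alternating sums of \cite[Lemma~7]{DellaFiore}, and the inequalities $g_{2t}\ge d_t$ and $g_{2t+1}\ge d_t/2$ are proved in that paper. A short argument from \eqref{eq:cross} shows that they are equalities.

\begin{lemma}[Exact shortlex gains]\label{lem:exact}
We have $g_1=0$, and $g_{2t}=d_t$ and $g_{2t+1}=d_t/2$ for every $t\ge1$.
\end{lemma}

\begin{proof}
Class $2$ consists of the four strings of length one, so $g_1=0$. Put $V_k(n):=F_k(n)-f_k/2$. By \eqref{eq:cross},
\begin{equation}\label{eq:V}
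V_k(n)+\tfrac12V_{k-1}(n-1)=\PP(K_n\ge k)-\tfrac12.
\end{equation}
Since $K_n-n-1$ is binomial with parameters $n-1$ and $1/2$,
\begin{gather*}
p(2t,3t)=p(2t,3t+1)=p(2t+1,3t+2)=q_t,\\
\PP(K_{2t}\ge3t+1)=\tfrac12,\qquad\PP(K_{2t+1}\ge3t+2)=\tfrac12(1+q_t).
\end{gather*}
Set $x_t:=V_{3t+1}(2t)$. Apply \eqref{eq:V} with $(k,n)$ equal to $(3t+1,2t)$, $(3t+2,2t+1)$ and $(3t+3,2t+1)$ in turn, using $V_{3t+2}(2t)=V_{3t+2}(2t+1)-q_t$ in the last step. We get
\[
V_{3t}(2t-1)=-2x_t,\qquad V_{3t+2}(2t+1)=\frac{q_t-x_t}2,\qquad V_{3t+3}(2t+1)=-\frac{q_t-x_t}4.
\]
Comparing the third identity with the first one at $t+1$ gives $8x_{t+1}=q_t-x_t$. Also $x_1=\frac12-\frac38=\frac18$. Hence $x_t=d_t$.

The short mass in slice $(n,k)$ is $-V_k(n-1)$, truncated to the interval $[0,p(n,k)]$. For the slices $(2t,3t)$, $(2t,3t+1)$ and $(2t+1,3t+2)$, the values of $-V_k(n-1)$ are
\begin{equation}\label{eq:three}
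2d_t,\qquad q_t-d_t,\qquad\tfrac12(q_t+d_t).
\end{equation}
By \eqref{eq:dq} they lie strictly between $0$ and $q_t$. So in each class $k\ge3$ the boundary falls inside the slice of length $\lfloor2k/3\rfloor$: strings of smaller length are short, and strings of greater length are long. Summing over the classes,
\begin{align*}
\PP(X_1^{2t}\text{ is short})&=\bigl(\tfrac12-q_t\bigr)+2d_t+(q_t-d_t)=\tfrac12+d_t,\\
\PP(X_1^{2t+1}\text{ is short})&=\tfrac12(1-q_t)+\tfrac12(q_t+d_t)=\tfrac12+\tfrac12d_t.\qedhere
\end{align*}
\end{proof}

The asymptotic behavior of $d_t$ was found in \cite{DellaFiore}. We need a lower bound valid for every $t$.

\begin{lemma}[Size of $d_t$]\label{lem:dt}
For every $t\ge1$ we have $9d_t\sqrt{\pi t}>1$, and $9d_t\sqrt{\pi t}\to1$ as $t\to\infty$.
\end{lemma}

\begin{proof}
For $t\le2$ the inequality follows from $d_1=1/8$ and $d_2=3/64$. Put $y_t:=9d_t/q_{t-1}$. Then $y_2=27/32$, and \eqref{eq:dt} becomes
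\[
8y_{t+1}=9-\frac{2t}{2t-1}\,y_t.
\]
If $1-\frac1{2t}\le y_t\le1$, it follows that
\[
1\ge y_{t+1}\ge1-\frac1{8(2t-1)}\ge1-\frac1{4(t+1)}.
\]
By induction from $t=2$, we have $1-\frac1{4t}\le y_t\le1$ for $t\ge3$.

The sequence $(t+\frac12)q_t^2$ tends to $1/\pi$ by Stirling's formula. It is strictly decreasing, since the ratio of consecutive terms is $(t+\frac12)(t+\frac32)/(t+1)^2$. Hence, for $t\ge3$,
\[
(9d_t)^2=y_t^2q_{t-1}^2>\frac{1-\frac1{2t}}{\pi(t-\frac12)}=\frac1{\pi t}.
\]
The limit follows from $y_t\to1$.
\end{proof}

By Lemma~\ref{lem:exact}, $C_0$ gains twice as much at length $2t$ as at length $2t+1$. Exchanges within a single class suffice to equalize the two gains.

\begin{definition}[Balanced code]
The code $C_1$ is obtained from $C_0$ as follows. For every $t\ge2$, the first $D_t$ strings of slice $(2t,3t+2)$ exchange their codewords, in order, with the last $D_t$ strings of slice $(2t+1,3t+2)$.
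\end{definition}

\begin{theorem}[Optimal gain for the Dalai--Leonardi source]\label{thm:DL}
For the Dalai--Leonardi source, with $c_*=\sqrt2/(12\sqrt\pi)$, the following hold.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.5em]
\item The code $C_1$ is well defined, injective and Pareto-optimal, and
\[
\EE[|C_1(X_1)|]=\frac32,\qquad\EE[|C_1(X_1^n)|]<\frac32n-\frac{c_*}{\sqrt n}\quad(n\ge2).
\]
\item If $\varepsilon_n\ge0$ and $\sum_n\varepsilon_n=\infty$, then every injective code $C$ satisfies
\[
\EE[|C(X_1^n)|]>\frac32n-\frac{c_*}{\sqrt n}-\varepsilon_n
\]
for infinitely many $n$. In particular, no injective code attains a constant larger than $c_*$ for all large $n$.
\item The code $C_0$ is Pareto-optimal, and
\[
\liminf_{n\to\infty}\sqrt n\,\Bigl(\frac32n-\EE[|C_0(X_1^n)|]\Bigr)=\frac{\sqrt2}{18\sqrt\pi}=\frac23c_*.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $t\ge2$. A set of $D_t$ strings of class $3t+2$ has mass $d_t/4$, which is at most $q_t/16$ by \eqref{eq:dq}. By the proof of Lemma~\ref{lem:exact}, slice $(2t,3t+2)$ consists of short strings, and its mass is $q_t(t-1)/(t+1)\ge q_t/3$. By \eqref{eq:three}, the long strings of slice $(2t+1,3t+2)$ form a final segment of mass $(q_t-d_t)/2\ge3q_t/8$. The exchanges are therefore possible, and each pairs a short string with a long one. Thus $C_1$ is injective, and a gain of $d_t/4$ passes from length $2t$ to length $2t+1$.

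By Lemmas~\ref{lem:exact} and~\ref{lem:dt}, for $t\ge2$ and $n\in\{2t,2t+1\}$,
\[
g_n(C_1)=\frac34d_t>\frac1{12\sqrt{\pi t}}=\frac{c_*}{\sqrt{2t}}\ge\frac{c_*}{\sqrt n}.
\]
At $n=1,2,3$ the gains remain $0$, $1/8$ and $1/16$, and the last two exceed $c_*/\sqrt2=1/(12\sqrt\pi)$. Finally, the partial sums of $L_n(C_1)-L_n(C_0)$ equal $d_t/4$ at $n=2t\ge4$ and vanish otherwise. They tend to $0$, so $C_1$ is Pareto-optimal by Corollary~\ref{cor:pareto}.

(ii) This is Theorem~\ref{thm:general} with the values \eqref{eq:DLconstants}.

(iii) Pareto optimality is Corollary~\ref{cor:pareto}. By Lemmas~\ref{lem:exact} and~\ref{lem:dt}, $\sqrt n\,g_n$ tends to $\frac43c_*$ along the even integers and to $\frac23c_*$ along the odd integers.
\end{proof}

\begin{remark}[The ranges of $n$]
The restriction $n\ge2$ in (i) is necessary: there are only two codewords of length one, so $L_1(C)\ge3/2$ for every injective code. In (ii), ``infinitely many'' cannot be replaced by ``all large''. Indeed, Theorem~\ref{thm:general} provides a code that gains at least $1/j^2$ at $n=2^j$ for all large $j$, which is far more than $n^{-1/2}$ along that subsequence.
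\end{remark}

\begin{thebibliography}{99}

\bibitem{AlonOrlitsky94}
N.~Alon and A.~Orlitsky, ``A lower bound on the expected length of one-to-one codes,'' \emph{IEEE Trans. Inform. Theory}, vol.~40, no.~5, pp.~1670--1672, 1994.

\bibitem{Blackwell62}
D.~Blackwell, ``Discrete dynamic programming,'' \emph{Ann. Math. Statist.}, vol.~33, no.~2, pp.~719--726, 1962.

\bibitem{DalaiLeonardi}
M.~Dalai and R.~Leonardi, ``On unique decodability,'' \emph{IEEE Trans. Inform. Theory}, vol.~54, no.~11, pp.~5068--5072, 2008.

\bibitem{DellaFiore}
S.~Della~Fiore, ``Pareto-type finite-block optimality for source codes: a constrained Markov example,'' arXiv:2605.03552, 2026.

\bibitem{HornJohnson}
R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis}, 2nd ed. Cambridge University Press, 2013.

\bibitem{KPV}
V.~Kostina, Y.~Polyanskiy, and S.~Verd\'u, ``Variable-length compression allowing errors,'' \emph{IEEE Trans. Inform. Theory}, vol.~61, no.~8, pp.~4316--4330, 2015.

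\bibitem{McMillan56}
B.~McMillan, ``Two inequalities implied by unique decipherability,'' \emph{IRE Trans. Inform. Theory}, vol.~2, no.~4, pp.~115--116, 1956.

\bibitem{Nagaev57}
S.~V. Nagaev, ``Some limit theorems for stationary Markov chains,'' \emph{Theory Probab. Appl.}, vol.~2, no.~4, pp.~378--406, 1957.

\bibitem{SzpankowskiVerdu}
W.~Szpankowski and S.~Verd\'u, ``Minimum expected length of fixed-to-variable lossless compression without prefix constraints,'' \emph{IEEE Trans. Inform. Theory}, vol.~57, no.~7, pp.~4017--4025, 2011.

\bibitem{Wyner72}
A.~D. Wyner, ``An upper bound on the entropy series,'' \emph{Inform. Control}, vol.~20, pp.~176--181, 1972.

\end{thebibliography}

\end{document}
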